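# Optimal Oracle Inequalities for Model Assessment and Selection under Temporal Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of not knowing the drift when models are assessed or selected from non-stationary data. For assessment, we obtain an oracle inequality with coefficient one on the drift and an explicit iterated-logarithm noise term. A lower bound matches it up to a bounded number of standard errors. For regression with $m$ candidates, we return the average of two of them. Its risk exceeds that of the best candidate by at most a constant times $\text{drift}^2+\log(m/\delta)/n$, evaluated at the best look-back window. This is the minimax rate for known drift, so adaptation is free. We show that any rule returning a single candidate is polynomially slower, and we give one with the optimal order in the weaker criterion used in earlier work. All upper bounds allow covariate shift.

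## 1 Introduction

A deployed model is judged on today's distribution, yet most of the data available for judging it are old. A long look-back window reduces noise but admits bias, and the right length depends on a drift that nobody observes.

Han, Huang and Wang [HHW24] showed that the length can be chosen from data. Suppose the last $k$ of $t$ periods contain $n_k$ samples, with average loss variance $\sigma_{t,k}^2$ and maximal drift $\phi(t,k)$. With probability $1-\delta$, their estimate of the current risk has error at most
$$
\min_{k\in[t]}\left\{9\sqrt{\log(6t/\delta)}\,\phi(t,k)+3\sigma_{t,k}\sqrt{\frac{2\log(6t/\delta)}{n_k}}+O\Big(\frac{\log(6t/\delta)}{n_k}\Big)\right\}.\tag{1}
$$
For regression without covariate shift, they also select among $m$ models. That guarantee concerns the square root of the excess risk and loses a polylogarithmic factor in $m$ and $t$. We ask which of these losses are necessary.

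**Main contributions.** Let $N_k\le\min\{k,1+\log_2n_k\}$ be the number of dyadic scales occupied by $n_1,\dots,n_k$.

- (Model assessment) We replace (1) by
$$
\min_{k\in[t]}\left\{\phi(t,k)+\sigma_{t,k}\frac{\sqrt{2\log(N_k/\delta)}+\sqrt{2\log(1/\delta)}+O(1)}{\sqrt{n_k}}+O\Big(\frac{\log(eN_k/\delta)}{n_k}\Big)\right\}.
$$
The drift term and the two square roots are sharp, including their constants (Theorems 3.1 and 3.2).
- (Model selection) For any bounded loss and any shift, we select a model with no logarithmic factor on the drift and with noise term $\sqrt{\log(mN_k/\delta)/n_k}$ (Theorem 4.1). The dependence on $N_k$ is necessary.
- (Model averaging) In regression, an average of two candidates satisfies an oracle inequality for the risk itself, with leading constant one, squared drift, and noise term $\log(m/\delta)/n_k$ (Theorem 4.2). This is minimax optimal for every drift profile (Theorem 4.3). Under drift $\Delta$ per period the rate is $\Delta^{2/3}$, whereas no selection rule improves on $\Delta^{1/3}$.

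**Related works.** Mazzetto and Upfal [MU23] adapt to unknown drift with an iterated logarithm, and prove lower bounds for given drift profiles. Their bounds have the slow rate $n^{-1/2}$ and hold up to constant factors. The possibility of an iterated logarithm is also remarked in [HHW24]. Baby et al. [BTN25] use wavelet thresholding and measure bias through window averages, as we do in Section 4, at the price of a factor $\log t$.

The closest work on selection is that of Capponi et al. [CHS25], who remove both the covariate assumption and the tournament factor of [HHW24]. Their guarantees hold up to logarithmic factors. Their method returns one candidate, so our lower bounds for selection apply to it. Huang and Wang [HW23] adapt the window for strongly convex and for Lipschitz losses, up to logarithmic factors, and allow multiplicative as well as additive changes in the risk. Brock and Nagler [BN26] obtain quadratic drift terms for a given weighting of the past and leave adaptation open. To our knowledge, neither the sharp assessment bound nor the cost-free adaptation in Theorem 4.2 was known.

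Several of our ingredients are borrowed. The clipping rule is a variant of Lepski's method [Lep90] in its intersection-of-intervals form [GN97]. Coefficient one on a local bias also appears in Chatterjee's min-max analysis of total variation denoising [Cha24], with a different stochastic term. Iterated logarithms are a known cost of adaptation in testing [Spo96], and we use the mixture argument that is standard there. Minimizing a worst-case pairwise score follows Birgé [Bir06]. Geometric grids and line-crossing inequalities are standard in sequential analysis [HRMS20].

For i.i.d. data, the aggregation rate $\log m/n$ and the suboptimality of selectors are classical [Tsy03, JRT08], and two models are known to suffice [Aud07, GL11]. The quadratic offset and the use of midpoints come from [LRS15, Men19, KRV22].

**Outline.** Section 2 fixes the setting. Sections 3 and 4 treat assessment and selection, and Section 5 lists limitations. The longer proofs are in the appendices.

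**Notation.** We write $[n]=\{1,\dots,n\}$, $u_\pm=\max\{\pm u,0\}$, $Ph=\int h\,dP$ and $\|h\|_P^2=Ph^2$. The Hellinger distance is given by $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2\,\mathrm{TV}(P,Q)$. The letter $C$ denotes universal constants.

## 2 Problem Setup

In period $j\in[t]$ we observe $B_j\ge1$ samples from a distribution $P_j$. The batch sizes are deterministic and all samples are independent. A model $f$ has current risk $L_t(f)=\mathbb E_{z\sim P_t}\ell(f,z)$. The models to be evaluated are fixed independently of these data.

**Problem 1 (Model assessment).** Estimate $L_t(f)$ for a given $f$.

**Problem 2 (Model selection).** Given $f_1,\dots,f_m$ with $m\ge2$, find $\hat f$ whose risk is close to $\min_rL_t(f_r)$. We call a rule a *selector* if it always returns one of the candidates.

Window $k$ consists of the periods $t-k<j\le t$. It has $n_k=\sum_{j>t-k}B_j$ samples, empirical distribution $\hat P_k$, and average distribution $\bar P_k=n_k^{-1}\sum_{j>t-k}B_jP_j$. Define
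$$
N_k=\big|\{\lfloor\log_2n_i\rfloor:i\in[k]\}\big|.
$$
This sequence starts at $1$, grows in steps of $0$ or $1$, and satisfies
$$
n_k\ge2^{N_k-1},\qquad n_k>2^{N_k-N_i-1}n_i\quad(i\le k).\tag{2}
$$

## 3 Model Assessment

Problem 1 asks for the current mean of the observed losses, so we state this section for general bounded observations.

**Assumption 3.1 (Bounded observations).** The observations lie in a known interval of length $M$. Those of period $j$ have mean $\mu_j$ and variance $\sigma_j^2$.

Define
$$
\mu_{t,k}=\sum_{j>t-k}\frac{B_j\mu_j}{n_k},\qquad\sigma_{t,k}^2=\sum_{j>t-k}\frac{B_j\sigma_j^2}{n_k},\qquad\phi(t,k)=\max_{j>t-k}|\mu_j-\mu_t|.
$$
Let $\hat\mu_k$ and $\hat v_k^2$ be the sample mean and the sample variance, with divisor $n_k-1$, of window $k$. Put $\hat v_k=0$ if $n_k=1$.

Our estimator does not commit to one window. It starts from the longest and moves only as far as the shorter ones require.

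> **Algorithm 1 (Successive clipping).**
> Input: windows $\mathcal W\subseteq[t]$ and intervals $I_k=[\hat s_k-\psi_k,\hat s_k+\psi_k]$ for $k\in\mathcal W$.
> Start at $\hat s_{\max\mathcal W}$. For $k\in\mathcal W$ in decreasing order, replace the current value by the nearest point of $I_k$.
> Output: the final value.

All upper bounds in this paper rest on the following property.

**Lemma 3.1.** *Let $k\in\mathcal W$. If an interval $J$ contains $I_k$ and meets $I_i$ for every $i\in\mathcal W$ with $i<k$, then the output of Algorithm 1 lies in $J$.*

*Proof.* After step $k$ the value lies in $I_k\subseteq J$. Suppose a value $u\in J$ is clipped to $I_i$, and take $u'\in I_i\cap J$. The new value lies between $u$ and $u'$, hence in $J$. ∎

We apply the algorithm on a grid. Fix $\delta\in(0,1)$ and let $q_N=\lceil\log(eN/\delta)\rceil\ge2$. Among the ranges $[2^p,2^{p+1})$ that contain some $n_k$, divide the $N$-th into $q_N$ half-open cells of equal length. From each cell containing some $n_k$, keep the smallest such $k$, and call the resulting set $\mathcal T$. Every $k\in[t]$ then has a representative $k'\in\mathcal T$ with
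$$
k'\le k,\qquad N_{k'}=N_k,\qquad n_k\le(1+1/q_{N_k})\,n_{k'}.\tag{3}
$$
Let $\hat\mu$ be the output of Algorithm 1 with $\mathcal W=\mathcal T$, $\hat s_k=\hat\mu_k$ and
$$
\psi_k=\hat v_k\sqrt{\frac{2\xi_k}{n_k}}+\frac{4M\xi_k}{n_k},\qquad\xi_k=\log\frac{16N_kq_{N_k}^3}{\delta}.
$$
Finally, put
$$
\Gamma(N,\delta)=\sqrt{2\log(N/\delta)}+\sqrt{2\log(1/\delta)}.
$$

**Theorem 3.1 (Sharp oracle inequality).** *Under Assumption 3.1, with probability at least $1-\delta$,*
$$
|\hat\mu-\mu_t|\le\min_{k\in[t]}\left\{\phi(t,k)+\sigma_{t,k}\frac{\Gamma(N_k,\delta)+11}{\sqrt{n_k}}+\frac{150M\log(eN_k/\delta)}{n_k}\right\}.
$$

The proof is in Appendix A.1. The term for window $k$ does not depend on how much history precedes that window.

**Example 3.1 (Change point).** Let $B_j=1$, and suppose the last $k$ distributions coincide and have a fixed variance $\sigma^2>0$. For fixed $\delta$ and $k\to\infty$, the error is at most $(1+o(1))\sigma\sqrt{2\log\log k/k}$, uniformly in $t\ge k$. This is the constant in the law of the iterated logarithm.

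**Example 3.2 (Bounded drift).** Let $B_j=M=1$ and $|\mu_{j+1}-\mu_j|\le\Delta$. For fixed $\delta$, small $\Delta$ and all sufficiently large $t$, the error is $O\big((\Delta\log\log(1/\Delta))^{1/3}\big)$. In contrast, the guarantee given by (1) deteriorates as $t$ grows.

The next theorem, proved in Appendix A.2, shows that the drift term and the noise term are attained simultaneously.

**Theorem 3.2 (Lower bound).** *Let $\delta\le1/30$ and $\Gamma=\Gamma(N_t,\delta)$, and assume $N_t\ge10\log_2\Gamma$. Fix $\gamma\in[0,1/(4B_t)]$. For every estimator $\tilde\mu$, there are distributions on $\{-1,1\}$ and a window $k$ with $N_k\ge N_t/2$, $n_k\ge\Gamma^4$ and $\phi(t,k)=\gamma$, such that*
$$
\mathbb P\left(|\tilde\mu-\mu_t|>\phi(t,k)+\frac{\Gamma-C}{\sqrt{n_k}}\right)>\delta.
$$

On these instances $\sigma_{t,k}\le1$ and $\log(eN_k/\delta)\le\Gamma^2\le\sqrt{n_k}$. Theorem 3.1 therefore gives the upper bound $\phi(t,k)+(\Gamma+C)/\sqrt{n_k}$, and the two bounds differ by $O(1/\sqrt{n_k})$. For unit batches, the condition on $N_t$ holds whenever $t\ge\Gamma^{10}$.

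## 4 Model Selection

We give each model a score on every window, clip its scores with Algorithm 1, and minimize the result. Two choices of score lead to our two upper bounds.

### 4.1 Warmup: Comparing Scores across Windows

> **Algorithm 2 (Minimum clipped score).**
> Input: a finite set of models $\mathcal H$, windows $\mathcal W$, scores $\hat s_k(f)$ and radii $\psi_k$.
> For each $f\in\mathcal H$, run Algorithm 1 on the intervals $\hat s_k(f)\pm\psi_k$ to obtain $\hat s(f)$.
> Output: $\hat f\in\arg\min_{f\in\mathcal H}\hat s(f)$.

**Lemma 4.1.** *Suppose numbers $s_i(f)$ satisfy $|s_i(f)-\hat s_i(f)|\le\psi_i$ for all $i\in\mathcal W$ and $f\in\mathcal H$. Then for every $k\in\mathcal W$ and $f\in\mathcal H$, there are $i,j\in\mathcal W\cap[k]$ with*
$$
s_i(\hat f)\le s_j(f)+4\psi_k.
$$

*Proof.* For each $g\in\mathcal H$, Lemma 3.1 places $\hat s(g)$ in $[\min_is_i(g)-2\psi_k,\ \max_is_i(g)+2\psi_k]$, where $i$ ranges over $\mathcal W\cap[k]$. Now use $\hat s(\hat f)\le\hat s(f)$. ∎

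We work under either of two assumptions. Each specifies a class $\mathcal G$, a constant $K$ and a function $w$.

**Assumption 4.1 (Bounded loss).** The loss takes values in $[0,1]$. Put $\mathcal G=\{f_1,\dots,f_m\}$, $K=1$ and $w_{f,g}(z)=|\ell(f,z)-\ell(g,z)|$.

**Assumption 4.2 (Bounded regression).** We have $z=(x,y)$ and $\ell(f,z)=(f(x)-y)^2$, with $|y|\le M_0$ and $|f_r|\le M_0$. Put $\mathcal G=\{(f_r+f_{r'})/2:r,r'\in[m]\}$, $K=4M_0$ and $w_{f,g}(z)=|f(x)-g(x)|$. Let $f_j^*$ be the regression function of $P_j$.

In both cases $|\mathcal G|\le m^2$, $0\le w_{f,g}\le K$ and $|\ell(f,\cdot)-\ell(g,\cdot)|\le Kw_{f,g}$. Write
$$
D_P(f,g)=P[\ell(f,\cdot)-\ell(g,\cdot)],\qquad d_P(f,g)=\|w_{f,g}\|_P.
$$
Let $\rho(P,Q)$ be the smallest $\rho\ge0$ such that, for all pairs in $\mathcal G$,
$$
|D_P-D_Q|\le\rho\min\{d_P,d_Q\}+\rho^2\qquad\text{and}\qquad|d_P-d_Q|\le2\rho.\tag{4}
$$
We measure drift by
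$$
\Phi(t,k)=\max_{i\in[k]}\rho(\bar P_i,P_t).
$$

In regression, a reweighting of the covariates need not count as drift. For $\kappa\ge1$, let $\mathcal S_\kappa$ be the set of distributions whose density with respect to $P_t$ depends on $x$ only and lies in $[1/\kappa,\kappa]$. Define
$$
\Phi_\kappa(t,k)=\max_{i\in[k]}\inf_{Q\in\mathcal S_\kappa}\rho(\bar P_i,Q),
$$
so that $\Phi_1=\Phi$. Appendix B.1 bounds these quantities by familiar ones.

**Lemma 4.2.** *(a) Under either assumption, $\Phi(t,k)\le2K\max_{j>t-k}\mathsf H(P_j,P_t)$.*

*(b) Under Assumption 4.2, suppose that the covariate law of each $P_j$, $j>t-k$, has a density in $[1/\kappa,\kappa]$ with respect to that of $P_t$. Then $\Phi_\kappa(t,k)\le2\max_{j>t-k}\|f_j^*-f_t^*\|_{P_j}$.*

The regression setting of [HHW24] is part (b) with $\kappa=1$.

### 4.2 Selection from Multiple Candidates

Define the score
$$
G_P(f)=\min\big\{\varepsilon\ge0:\ D_P(f,f_r)\le\varepsilon\,d_P(f,f_r)+\varepsilon^2\text{ for all }r\in[m]\big\}.
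$$
Run Algorithm 2 with $\mathcal H=\{f_1,\dots,f_m\}$, $\mathcal W=\mathcal T$ and
$$
\hat s_k(f)=G_{\hat P_k}(f),\qquad\psi_k=2K\sqrt{2(\xi_k+4\log m)/n_k}.
$$

**Theorem 4.1 (Oracle inequality for selection).** *With probability at least $1-\delta$, the output $\hat f$ has the following properties.*

*(a) Under either assumption, $L_t(\hat f)-L_t(f_r)\le\varepsilon\,d_{P_t}(\hat f,f_r)+\varepsilon^2$ for all $r\in[m]$, where*
$$
\varepsilon=\min_{k\in[t]}\left\{2\Phi(t,k)+CK\sqrt{\frac{\log(mN_k/\delta)}{n_k}}\right\}.
$$

*(b) Under Assumption 4.2, for all $\kappa\ge1$,*
$$
\|\hat f-f_t^*\|_{P_t}\le[1+9(\kappa-1)]\min_r\|f_r-f_t^*\|_{P_t}+C\sqrt\kappa\min_{k\in[t]}\left\{\Phi_\kappa(t,k)+M_0\sqrt{\frac{\log(mN_k/\delta)}{n_k}}\right\}.
$$

The proof is in Appendix B.2. Part (b) with $\kappa=1$ improves the tournament bound of [HHW24]. No logarithm multiplies the drift, no factor is paid for the number of rounds, $N_k$ replaces $t$, and the covariates may shift.

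**Remark 4.1 (Noise conditions).** Let $f_\star$ be a best candidate. Suppose $d_{P_t}(f_r,f_\star)^2\le A\,D_{P_t}(f_r,f_\star)^\alpha$ for all $r$ and some $\alpha\in(0,1]$. Part (a) then gives
$$
L_t(\hat f)-L_t(f_\star)\le\max\{(4A\varepsilon^2)^{1/(2-\alpha)},\,2\varepsilon^2\}.
$$
These are fast rates of the kind anticipated for classification in [HHW24]. The condition is needed only at time $t$, and the algorithm uses neither $A$ nor $\alpha$.

### 4.3 Averaging Two Candidates

If every candidate is far from $f_t^*$, squaring Theorem 4.1(b) bounds $L_t(\hat f)-\min_rL_t(f_r)$ only at the slow rate. To do better, we search over midpoints. For $a\ge0$, let
$$
H_P^a(f)=\max_{r\in[m]}\big\{D_P(f,f_r)+a\,d_P(f,f_r)^2\big\}.
$$
The next lemma is a midpoint version of the geometric inequality behind the star estimator [Aud07, LRS15, KRV22].

**Lemma 4.3.** *Under Assumption 4.2, some $f^\circ\in\mathcal G$ satisfies $H_{P_t}^{1/12}(f^\circ)\le0$.*

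*Proof.* All norms are taken under $P_t$. Let $f_\star$ be a best candidate. Among the candidates $g$ with $L_t(g)-L_t(f_\star)\le\|g-f_\star\|^2/8$, let $g_\star$ be farthest from $f_\star$, at distance $d$. For $f^\circ=(f_\star+g_\star)/2$,
$$
L_t(f^\circ)=\frac{L_t(f_\star)+L_t(g_\star)}2-\frac{d^2}4\le L_t(f_\star)-\frac{3d^2}{16}.
$$
Take any candidate $g$ and put $u=\|g-f_\star\|$. Then $L_t(g)-L_t(f_\star)\ge(u^2-d^2)/8$. This follows from the optimality of $f_\star$ if $u\le d$, and from the choice of $g_\star$ if $u>d$. Hence
$$
L_t(g)-L_t(f^\circ)\ge\frac{u^2}8+\frac{d^2}{16}\ge\frac{(u+d/2)^2}{12}\ge\frac{\|g-f^\circ\|^2}{12}.\qquad∎
$$

Run Algorithm 2 with $\mathcal H=\mathcal G$, $\mathcal W=[t]$ and
$$
\hat s_k(f)=H_{\hat P_k}^{1/24}(f),\qquad\psi_k=\frac{1152M_0^2\log(2m^3/\delta)}{n_k}.
$$
The scores are functions of the Gram matrices of the residuals, so this takes $O(m^2n_t+m^3t)$ operations.

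**Theorem 4.2 (Fast rate with free adaptation).** *Under Assumption 4.2, with probability at least $1-\delta$,*
$$
L_t(\hat f)\le\min_{r\in[m]}L_t(f_r)+C\min_{k\in[t]}\left\{\Phi(t,k)^2+\frac{M_0^2\log(m/\delta)}{n_k}\right\}.\tag{5}
$$
*More generally, on the same event and for all $\kappa\ge1$,*
$$
\|\hat f-f_t^*\|_{P_t}^2\le[1+73(\kappa^2-1)]\min_r\|f_r-f_t^*\|_{P_t}^2+C\kappa\min_{k\in[t]}\left\{\Phi_\kappa(t,k)^2+\frac{M_0^2\log(m/\delta)}{n_k}\right\}.\tag{6}
$$

The proof is in Appendix B.3. The iterated logarithm disappears because the offset $a\,d^2$ absorbs the variance. For each comparison, one exponential supermartingale per tail then controls all windows at once.

**Example 4.1 (Change point).** If the last $k$ distributions coincide, the remainder in (5) is at most $CM_0^2\log(m/\delta)/n_k$. This is the optimal rate for $n_k$ i.i.d. samples, although $k$ is unknown and the earlier data are arbitrary.

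**Example 4.2 (Bounded drift).** Let $B_j=M_0=1$ and $\Delta\le1$. Suppose either that $\mathsf H(P_{j+1},P_j)\le\Delta$ for all $j$, or that there is no covariate shift and $\|f_{j+1}^*-f_j^*\|_{P_t}\le\Delta$ for all $j$. If $t\ge k=\lceil(\log(m/\delta)/\Delta^2)^{1/3}\rceil$, then window $k$ gives
$$
L_t(\hat f)-\min_rL_t(f_r)\le C\big(\Delta\log(m/\delta)\big)^{2/3}.
$$

### 4.4 Lower Bounds

Let $M_0=1$. A *drift profile* is a sequence $0=\Delta_1\le\dots\le\Delta_t$. An instance *obeys* it if there is no covariate shift and $\max_{j>t-k}\|f_j^*-f_t^*\|_{P_t}\le\Delta_k$ for all $k$. The rules below may know the profile.

**Theorem 4.3 (Lower bounds).** *Fix the batch sizes and a drift profile.*

*(a) Let $m\ge2$ and $\delta\le1/8$. There are $m$ candidates such that, for every rule $\tilde f$ returning an arbitrary function, some instance obeying the profile gives, with probability greater than $\delta$,*
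$$
L_t(\tilde f)-\min_rL_t(f_r)\ge\frac1{24}\min\left\{1,\ \min_k\Big(\Delta_k^2+\frac{\log(m/\delta)}{n_k}\Big)\right\}.
$$

*(b) For every selector $\tilde f$ between $f_1\equiv1$ and $f_2\equiv-1$, some instance obeying the profile gives, with probability at least $1/4$,*
$$
L_t(\tilde f)-\min_rL_t(f_r)\ge\min_k\sqrt{\Delta_k^2+1/n_k}.
$$

*(c) For every such selector, there are a window $k$ with $N_k\ge N_t/2$ and an instance without covariate shift with $P_{t-k+1}=\dots=P_t$, such that with probability at least $1/4$,*
$$
\|\tilde f-f_t^*\|_{P_t}-\min_r\|f_r-f_t^*\|_{P_t}\ge2\sqrt{\frac{\log(1+N_t/72)}{n_k}}.
$$

The proof is in Appendix B.4. By part (a), Lemma 4.2(b) and the boundedness of the loss, (5) is minimax optimal up to a universal constant, for every profile and all batch sizes. By part (b), no selector improves on $\Delta^{1/3}$ in Example 4.2. By part (c), $N_k$ cannot be removed from Theorem 4.1(b).

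## 5 Discussions

The cost of unknown drift depends on the task. Estimating a risk and naming a best candidate both cost an iterated logarithm. Predicting as well as the best candidate under squared loss costs only a constant factor.

Our results have several limits. The constants in Section 4, the lower-order constants in Theorem 3.1 and the dependence on $\kappa$ are not claimed to be optimal. The radii are conservative, and we report no experiments. We also retain independence, boundedness and a finite candidate set. It would be interesting to know whether adaptation remains free for infinite classes.

## Appendix A. Proofs for Section 3

We use two known inequalities. Consider $n$ independent variables in an interval of length $M$, with sample mean $\bar u$, sample variance $\hat v^2$ and average variance $\sigma^2$. For $\xi>0$, each of the following holds with probability at least $1-2e^{-\xi}$:
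$$
|\bar u-\mathbb E\bar u|\le\sigma\sqrt{\frac{2\xi}n}+\frac{2M\xi}{3n},\tag{7}
$$
$$
\big|\hat v-\sqrt{\mathbb E\hat v^2}\big|\le M\sqrt{\frac{2\xi}{n-1}}\le2M\sqrt{\frac\xi n}\qquad(n\ge2).\tag{8}
$$
The first is Bernstein's inequality in the form given in [HHW24]. The second is [MP09, Theorem 10].

### A.1 Proof of Theorem 3.1

**Coverage.** At most $q_N$ grid windows have $N_k=N$, so
$$
\sum_{k\in\mathcal T}e^{-\xi_k}\le\frac\delta{16}\sum_{N\ge1}\frac1{N\log^2(eN)}\le\frac\delta8.\tag{9}
$$
With probability at least $1-\delta/2$, therefore, (7) and (8) hold at level $\xi_k$ for all $k\in\mathcal T$. We work on this event.

Let $\tau_k^2=n_k^{-1}\sum_{j>t-k}B_j(\mu_j-\mu_{t,k})^2$. For $n_k\ge2$ we have $\mathbb E\hat v_k^2=\sigma_{t,k}^2+\frac{n_k}{n_k-1}\tau_k^2$, and so
$$
\sigma_{t,k}-2M\sqrt{\xi_k/n_k}\le\hat v_k\le\sigma_{t,k}+\sqrt2\,\tau_k+2M\sqrt{\xi_k/n_k}.\tag{10}
$$
Since $2\sqrt2+2/3<4$, the left inequality and (7) give $\mu_{t,k}\in I_k$. When $n_k=1$, this inclusion and the right inequality in (10) are trivial.

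**The oracle window.** Let $k$ minimize the bound in the theorem, and let $k'$ be its representative in (3). Both are deterministic. Write $n,\sigma,\tau,\xi,\phi$ for the quantities of window $k'$, and put $\beta=|\mu_{t,k'}-\mu_t|$. Outside a further event of probability $\delta/2$, inequality (7) holds for this window at level $\xi'=\log(4/\delta)\le\xi$. By (10), every point of $I_{k'}$ is then within
$$
\beta+2\tau\sqrt{\frac\xi n}+\sigma\frac{\sqrt{2\xi}+\sqrt{2\xi'}}{\sqrt n}+\frac{8M\xi}n
$$
of $\mu_t$. Now $\beta^2+\tau^2=n^{-1}\sum_{j>t-k'}B_j(\mu_j-\mu_t)^2\le\phi^2$. By Cauchy–Schwarz and $\phi\le M$,
$$
\beta+2\tau\sqrt{\xi/n}\le\phi\sqrt{1+4\xi/n}\le\phi+2M\xi/n.
$$
Thus $I_{k'}\subseteq J=[\mu_t-R,\mu_t+R]$, where
$$
R=\phi+\sigma\frac{\sqrt{2\xi}+\sqrt{2\xi'}}{\sqrt n}+\frac{10M\xi}n.
$$
For $i\in\mathcal T$ with $i<k'$, the point $\mu_{t,i}$ lies in $I_i\cap J$. Lemma 3.1 gives $|\hat\mu-\mu_t|\le R$.

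**Returning to $k$.** Put $\zeta=\log(N_k/\delta)$, $q=q_{N_k}\in[\zeta+1,\zeta+2]$ and $\Gamma=\Gamma(N_k,\delta)\le2\sqrt{2\zeta}$. Since $\log(\zeta+2)\le1+\sqrt\zeta$,
$$
\xi\le\zeta+3\sqrt\zeta+6\le(\sqrt\zeta+3)^2\le10(\zeta+1).\tag{11}
$$
It follows that $\sqrt{2\xi}+\sqrt{2\xi'}\le\Gamma+3\sqrt2+\sqrt{2\log4}\le\Gamma+6$.

Next, $\phi\le\phi(t,k)$ and $n\sigma^2\le n_k\sigma_{t,k}^2$. By (3), $\sigma/\sqrt n\le(1+1/q)\sigma_{t,k}/\sqrt{n_k}$. Finally, $(\Gamma+6)/q\le\sqrt2+3<5$ and $10\xi/n\le150(\zeta+1)/n_k$. Substituting these bounds into $R$ proves the theorem. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.1.** *Under $\mathbb Q_\theta$, observe $n$ i.i.d. signs with mean $\tanh\theta$, together with independent data whose law does not depend on $\theta$. For $\alpha_1,\alpha_2\in(0,e^{-2}]$, let $g_i=\sqrt{2\log(1/\alpha_i)}-2$ and $\theta_1=(g_1+g_2)/\sqrt n$. Then every event $A$ satisfies $\mathbb Q_0(A)>\alpha_1$ or $\mathbb Q_{\theta_1}(A^c)>\alpha_2$.*

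*Proof.* Let $T$ be the sum of the signs, $\theta_0=g_1/\sqrt n$ and $E=\{|T-n\tanh\theta_0|\le\sqrt{2n}\}$. Chebyshev's inequality gives $\mathbb Q_{\theta_0}(E)\ge1/2$. So $A\cap E$ or $A^c\cap E$ has $\mathbb Q_{\theta_0}$-probability at least $1/4$.

Put $v=\sqrt n|\theta-\theta_0|$. Since $(\log\cosh)''\le1$, on $E$ we have
$$
\frac{d\mathbb Q_\theta}{d\mathbb Q_{\theta_0}}\ge e^{-\sqrt2v-v^2/2}>4e^{-(v+2)^2/2}.
$$
Take $\theta=0$ in the first case and $\theta=\theta_1$ in the second. ∎

**Construction.** Let $N=N_t$, and note that $\Gamma>5$. Put $p=\lceil4\log_2\Gamma\rceil+1\le5\log_2\Gamma$ and $S=\lfloor N/(2p)\rfloor\ge\max\{1,N/(4p)\}$. Take $k_0=t$, and for $s\in[S]$ choose $k_s$ with $N_{k_s}=N-sp\ge N/2\ge p$. Write $\nu_s=\sqrt{n_{k_s}}$. By (2),
$$
\nu_s\ge\Gamma^2,\qquad\nu_{s-1}\ge\Gamma^2\nu_s.
$$
Define
$$
g=\sqrt{2\log(S/(4\delta))}+\sqrt{2\log(1/(4\delta))}-4\in[0,\Gamma].
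$$
Since $N/S\le4p$ and $\sqrt{2\log(N/\delta)}\ge\Gamma/2$,
$$
\Gamma-g\le\frac{4\log(16p)}\Gamma+\sqrt{2\log4}+4\le C.
$$
Under $\mathbb P_0$, all observations have mean $h_0=0$. Under $\mathbb P_s$ for $s\in[S]$, those in window $k_s$ have mean $h_s=\tanh(g/\nu_s)\le1/2$, and the others have mean zero. As $u-u^3/3\le\tanh u\le u$ for $u\ge0$, we have $g-1\le h_s\nu_s\le g$ for $s\in[S]$.

**The noise term.** For $0\le s\le S$, let $U_s=\{u:|u-h_s|\le(g-2)/\nu_s\}$, which may be empty. Every point of $U_s$ is at most $2\Gamma/\nu_s$, and for $s\ge1$ it is at least $1/\nu_s$. These sets are therefore disjoint.

Suppose $\mathbb P_s(\tilde\mu\notin U_s)\le4\delta$ for all $s$. By the case $s=0$ and disjointness, some $s\in[S]$ has $\mathbb P_0(\tilde\mu\in U_s)\le4\delta/S$. This contradicts Lemma A.1 with $\alpha_1=4\delta/S$ and $\alpha_2=4\delta\le e^{-2}$. Hence $\mathbb P_s(\tilde\mu\notin U_s)>4\delta$ for some $s$.

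**The drift term.** For this $s$, one of the events $\{\tilde\mu<h_s-(g-2)/\nu_s\}$ and $\{\tilde\mu>h_s+(g-2)/\nu_s\}$ has probability greater than $2\delta$. Change the mean of period $t$ to $h_s+\gamma$ in the first case and to $h_s-\gamma$ in the second. Since $k_s\ge2$, we now have $\phi(t,k_s)=\gamma$.

The probability of each outcome is multiplied by at least $(1-2\gamma)^{B_t}\ge1/2$. So the event still has probability greater than $\delta$, and on it $|\tilde\mu-\mu_t|>\gamma+(g-2)/\nu_s$. ∎

## Appendix B. Proofs for Section 4

Throughout, $f_\star$ is a best candidate under $P_t$. In regression we write $e_Q(f)=\|f-f_t^*\|_Q$, $e_\star=e_{P_t}(f_\star)$ and $\eta=1-\kappa^{-2}$. Every $Q\in\mathcal S_\kappa$ has regression function $f_t^*$, so
$$
D_Q(f,g)=e_Q(f)^2-e_Q(g)^2,\qquad\kappa^{-1}e_{P_t}^2\le e_Q^2\le\kappa\,e_{P_t}^2.\tag{12}
$$

**Lemma B.1.** *Under Assumption 4.2, let $a\in[0,1]$ and suppose $H_{P_t}^a(f)\le0$. Then for all $Q\in\mathcal S_\kappa$ and $r\in[m]$,*
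$$
D_Q(f,f_r)+a\,d_Q(f,f_r)^2\le2\eta\,e_Q(f)\,d_Q(f,f_r).
$$

*Proof.* The left side equals $Qu$, where $u=2(f-f_r)(f-f_t^*)-(1-a)(f-f_r)^2$. The hypothesis gives $P_tu\le0$. Therefore
$$
Qu_-\ge\kappa^{-1}P_tu_-\ge\kappa^{-1}P_tu_+\ge\kappa^{-2}Qu_+,
$$
and $Qu\le\eta\,Qu_+$. Conclude with $u_+\le2|f-f_r||f-f_t^*|$ and Cauchy–Schwarz. ∎

### B.1 Proof of Lemma 4.2

(a) Let $p,q$ be densities of $P,Q$ with respect to a common measure, and let $\mathsf H=\mathsf H(P,Q)$. The triangle inequality in $L^2$ gives $|d_P-d_Q|\le K\mathsf H$. By Cauchy–Schwarz,
$$
|D_P-D_Q|\le K\int w\,(\sqrt p+\sqrt q)\,|\sqrt p-\sqrt q|\le K\mathsf H(d_P+d_Q)\le2K\mathsf H\min\{d_P,d_Q\}+K^2\mathsf H^2.
$$
Thus $\rho\le2K\mathsf H$. The claim follows from the convexity of $\mathsf H^2(\cdot,P_t)$.

(b) Fix $i\le k$. Let $Q$ have the covariate law of $\bar P_i$ and the conditional law of $y$ given $x$ of $P_t$. Then $Q\in\mathcal S_\kappa$ and $d_Q=d_{\bar P_i}$. By Cauchy–Schwarz,
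$$
|D_{\bar P_i}(f,g)-D_Q(f,g)|=2\Big|\sum_{j>t-i}\frac{B_j}{n_i}P_j[(f-g)(f_j^*-f_t^*)]\Big|\le2d_Q(f,g)\max_{j>t-k}\|f_j^*-f_t^*\|_{P_j}.\qquad∎
$$

### B.2 Proof of Theorem 4.1

**Stability of the score.** Let $\varepsilon=G_P(f)$ and $\rho=\rho(P,Q)$. For each pair $(f,f_r)$, (4) gives
$$
D_Q\le\varepsilon(d_Q+2\rho)+\varepsilon^2+\rho d_Q+\rho^2=(\varepsilon+\rho)d_Q+(\varepsilon+\rho)^2.
$$
By symmetry,
$$
|G_P(f)-G_Q(f)|\le\rho(P,Q).\tag{13}
$$

**Sampling error.** Fix $k\in\mathcal T$ and $f,g\in\mathcal G$. Write $d=d_{\bar P_k}(f,g)$, $\hat d=d_{\hat P_k}(f,g)$ and $b=\psi_k/2$. Both $\ell(f,\cdot)-\ell(g,\cdot)$ and $w_{f,g}^2$ take values in $[-K^2,K^2]$ and have average variance at most $K^2d^2$. Applying (7) at level $\xi_k+4\log m$ gives
$$
|D_{\hat P_k}-D_{\bar P_k}|\le bd+b^2,\qquad|\hat d^2-d^2|\le bd+b^2.
$$
By (9) and $|\mathcal G|\le m^2$, these hold for all $k,f,g$ with probability at least $1-\delta$. We work on this event.

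If $|\hat d-d|>2b$, then $|\hat d^2-d^2|>2b(\hat d+d)>bd+b^2$, a contradiction. So $|\hat d-d|\le2b$, and $bd+b^2\le b\min\{d,\hat d\}+3b^2$. It follows that $\rho(\hat P_k,\bar P_k)\le\psi_k$.

By (13) and Lemma 4.1, for each $k\in\mathcal T$ there are $i,j\le k$ with
$$
G_{\bar P_i}(\hat f)\le G_{\bar P_j}(f_\star)+4\psi_k.\tag{14}
$$
It suffices to treat $k\in\mathcal T$. Indeed, $\Phi$ and $\Phi_\kappa$ are non-decreasing in $k$, and (3) and (11) give $\psi_{k'}\le CK\sqrt{\log(mN_k/\delta)/n_k}$ for every $k\in[t]$.

**Part (a).** Since $G_{P_t}(f_\star)=0$, (13) and (14) give $G_{P_t}(\hat f)\le2\Phi(t,k)+4\psi_k$, which is the claim.

**Part (b).** Take any $F>\Phi_\kappa(t,k)$. Choose $Q,Q'\in\mathcal S_\kappa$ with $\rho(\bar P_i,Q)\le F$ and $\rho(\bar P_j,Q')\le F$. Lemma B.1 with $a=0$ gives $G_{Q'}(f_\star)\le2\eta\sqrt\kappa\,e_\star$. Hence
$$
\varepsilon:=G_Q(\hat f)\le2\eta\sqrt\kappa\,e_\star+2F+4\psi_k.
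$$
By (12) and the triangle inequality,
$$
e_Q(\hat f)^2-e_Q(f_\star)^2\le\varepsilon\,[e_Q(\hat f)+e_Q(f_\star)]+\varepsilon^2,
$$
which forces $e_Q(\hat f)\le e_Q(f_\star)+2\varepsilon$. Using (12) again,
$$
e_{P_t}(\hat f)\le\kappa(1+4\eta)e_\star+\sqrt\kappa\,(4F+8\psi_k).
$$
Finally, use $\kappa\eta\le2(\kappa-1)$ and let $F\downarrow\Phi_\kappa(t,k)$. ∎

### B.3 Proof of Theorem 4.2

Put $c=1/72$. The algorithm uses $H^{3c}$, and Lemma 4.3 reads $H_{P_t}^{6c}(f^\circ)\le0$.

**Sampling error.** Fix $f\in\mathcal G$ and $r\in[m]$, and let
$$
u=\ell(f,\cdot)-\ell(f_r,\cdot)+3c(f-f_r)^2=(f-f_r)\big(\tfrac{25}{24}f+\tfrac{23}{24}f_r-2y\big).
$$
Then $|u|\le4M_0|f-f_r|\le8M_0^2$. Take $\lambda=c/(16M_0^2)$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
$$
P_je^{\pm\lambda(u-P_ju)}\le e^{\lambda^2P_ju^2}\le e^{\lambda c\|f-f_r\|_{P_j}^2}.
$$
For either sign, the process
$$
\exp\Big\{\lambda n_k\big[\pm(\hat P_k-\bar P_k)u-c\,d_{\bar P_k}(f,f_r)^2\big]\Big\},\qquad k\in[t],
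$$
started from $1$ at $k=0$, is thus a non-negative supermartingale. By Ville's inequality, the probability that it ever exceeds $2m^3/\delta$ is at most $\delta/(2m^3)$.

Take a union bound over $f$, $r$ and the sign. With probability at least $1-\delta$, for all $k\in[t]$ and $f\in\mathcal G$,
$$
H_{\bar P_k}^{2c}(f)-\psi_k\le H_{\hat P_k}^{3c}(f)\le H_{\bar P_k}^{4c}(f)+\psi_k.
$$
On this event, Lemma 4.1 applies with $s_k(f)$ the point of $[H_{\bar P_k}^{2c}(f),H_{\bar P_k}^{4c}(f)]$ nearest to $\hat s_k(f)$. For every $k$, it yields $i,j\le k$ with
$$
H_{\bar P_i}^{2c}(\hat f)\le H_{\bar P_j}^{4c}(f^\circ)+4\psi_k.\tag{15}
$$

**Drift.** Let $\rho=\rho(P,Q)$ and $0\le a\le4c$. By (4) and Young's inequality,
$$
D_P+a\,d_P^2\le D_Q+a\,d_Q^2+(1+4a)(\rho d_Q+\rho^2)\le D_Q+(a+c)d_Q^2+30\rho^2,
$$
because $(1+4a)^2/(4c)+(1+4a)<30$. Hence $H_P^a\le H_Q^{a+c}+30\rho^2$.

Take $F>\Phi_\kappa(t,k)$ and $Q,Q'\in\mathcal S_\kappa$ with $\rho(\bar P_i,Q)\le F$ and $\rho(\bar P_j,Q')\le F$. Applying the last inequality on both sides of (15) gives
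$$
H_Q^c(\hat f)\le H_{Q'}^{5c}(f^\circ)+60F^2+4\psi_k.
$$

**Conclusion.** By (12), the left side is at least $D_Q(\hat f,f_\star)\ge\kappa^{-1}e_{P_t}(\hat f)^2-\kappa e_\star^2$. For the right side, Lemma 4.3 implies $e_{P_t}(f^\circ)\le e_\star$, so Lemma B.1 with $a=6c$ gives
$$
H_{Q'}^{5c}(f^\circ)\le\sup_{d\ge0}\{2\eta\,e_{Q'}(f^\circ)\,d-cd^2\}\le72\eta^2\kappa\,e_\star^2.
$$
Consequently,
$$
e_{P_t}(\hat f)^2\le\kappa^2(1+72\eta^2)e_\star^2+\kappa(60F^2+4\psi_k).
$$
Since $\kappa^2\eta^2\le\kappa^2-1$, letting $F\downarrow\Phi_\kappa(t,k)$ proves (6). The case $\kappa=1$ is (5). ∎

### B.4 Proof of Theorem 4.3

In all instances $y\in\{-1,1\}$, so the regression function determines the conditional law of $y$.

**Part (a).** Let $R=\min\{1,\min_k(\Delta_k^2+\log(m/\delta)/n_k)\}$, and let $k$ be the largest index with $\Delta_k^2\le R/2$. Then $n_kR\le2\log(m/\delta)$.

Let $x$ be uniform on $\{-1,1\}^m$, and put $f_r(x)=hx_r$ with $h=\sqrt{R/12}$. Under $\mathbb P_r$, the regression function is $f_r$ in window $k$ and zero earlier. This obeys the profile, because $\Delta_i>h$ for $i>k$. For $r\ne1$,
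$$
\mathbb E_1\Big(\frac{d\mathbb P_r}{d\mathbb P_1}\Big)^2=\Big(1+\frac{2h^2}{1-h^2}\Big)^{n_k}\le e^{3n_kh^2}\le\sqrt{m/\delta}.
$$
Distinct candidates are at distance $\sqrt2h$, so the events $A_r=\{\|\tilde f-f_r\|_{P_t}^2<h^2/2\}$ are disjoint.

Suppose $\mathbb P_r(A_r)\ge1-\delta$ for all $r$. Then some $r\ne1$ has $\mathbb P_1(A_r)\le\delta/(m-1)$, and Cauchy–Schwarz gives
$$
(1-\delta)^2\le\frac\delta{m-1}\sqrt{\frac m\delta}\le\sqrt{2\delta}.
$$
This is false for $\delta\le1/8$. So $\mathbb P_r(A_r^c)>\delta$ for some $r$, and on that event the excess risk is at least $h^2/2=R/24$.

**Preparation for (b) and (c).** Let the covariate be constant, and let $\mathbb P_0$ give every response mean zero. By symmetry, assume $\mathbb P_0(\tilde f=f_1)\ge1/2$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, any law $\mathbb P$ with $\chi^2(\mathbb P\|\mathbb P_0)\le1/4$ has $\mathbb P(\tilde f=f_1)\ge1/4$.

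Let $\mathbb P_{k,h}$ give the responses mean $-h$ in window $k$ and zero earlier, where $0\le h\le1$. Under this law, choosing $f_1$ rather than $f_2$ costs $4h$ in risk and $2h$ in distance to $f_t^*$. Moreover,
$$
\mathbb E_0\left[\frac{d\mathbb P_{k,h}}{d\mathbb P_0}\frac{d\mathbb P_{k',h'}}{d\mathbb P_0}\right]=(1+hh')^{\min\{n_k,n_{k'}\}}.\tag{16}
$$

**Part (b).** Let $R=\min_k(\Delta_k^2+1/n_k)\le1$, let $k$ be the largest index with $\Delta_k^2\le R/2$, and put $h=\sqrt R/4$. Then $\mathbb P_{k,h}$ obeys the profile and $n_kh^2\le1/8$. By (16), $\chi^2(\mathbb P_{k,h}\|\mathbb P_0)\le e^{1/8}-1<1/4$. The excess risk is therefore $4h=\sqrt R$ with probability at least $1/4$.

**Part (c).** Let $S=\lceil N_t/6\rceil$. For $s\in[S]$, choose $k_s$ with $N_{k_s}=N_t-3(s-1)\ge N_t/2$. By (2), $n_{k_s}\ge4n_{k_{s+1}}$.

Put $A=\log(1+S/12)$ and $h_s=\sqrt{A/n_{k_s}}$. We have $h_s\le1$ because $A\le N_t/12\le n_{k_s}$. Let $\mathbb P$ be the uniform mixture of the laws $\mathbb P_{k_s,h_s}$. By (16) and convexity of the exponential,
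$$
\chi^2(\mathbb P\|\mathbb P_0)\le\frac1{S^2}\sum_{s,s'}\big(e^{A2^{-|s-s'|}}-1\big)\le\frac{e^A-1}{S^2}\sum_{s,s'}2^{-|s-s'|}\le\frac{3(e^A-1)}S=\frac14.
$$
So some component of the mixture selects $f_1$ with probability at least $1/4$, at a cost of $2h_s\ge2\sqrt{\log(1+N_t/72)/n_{k_s}}$. ∎
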